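# CycleFreeze: The Exact Time-to-Accuracy of Parameter Freezing in Pipeline Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter freezing shortens each step of pipeline-parallel training, but it discards gradient samples. The existing time-to-accuracy analysis compares two upper bounds in the absence of noise, so it cannot decide whether freezing beats the best method that never freezes. We determine this trade-off exactly for block-wise freezing with stochastic gradients. Over all randomized optimizers and all adaptive freezing rules, the minimax time to reach expected squared gradient norm $\varepsilon$ is $(c_\star+o(1))\,\Gamma L\Delta/\varepsilon^2$. Here $c_\star$ is a universal constant, and $\Gamma$ is an explicit function of the step times and the noise. The optimal speedup is therefore a computable number with no unspecified factor. Fixed cycles of masks approach it, a scheme we call ***CycleFreeze***. For GPipe, we obtain a necessary and sufficient condition for freezing to help.

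## 1 Introduction

Pipeline parallelism splits a model into stages and passes microbatches through them. Freezing a parameter block during a backward action saves the computation of its gradient, and the saving matters when that action is on the critical path. TimelyFreeze (Cho et al., 2026) uses this observation to choose freeze ratios by linear programming. Its analysis estimates the time-to-accuracy (TTA), relative to no freezing, as $\kappa/\bar p_{\rm eff}$. Here $\kappa$ is the relative step time and $\bar p_{\rm eff}$ is an effective update probability.

However, this estimate concerns one update rule, assumes noise-free gradients, and comes without a lower bound. An ordinary lower bound would not settle the matter either. Freezing typically changes the step time by less than a factor of two, so a bound that loses a numerical constant cannot tell whether it helps.

In this paper, we prove upper and lower bounds with the *same leading constant*. We reduce pipeline training to ordinary stochastic optimization, and conversely, with no asymptotic loss in either direction. The constant of the ordinary problem then cancels from the speedup.

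Our contributions are the following.

- **Exact time-to-accuracy.** The optimal TTA ratio converges to $\inf\kappa/p_{\rm H}$, where $p_{\rm H}$ is a noise-weighted harmonic mean of the update probabilities. Adaptive choice of masks cannot improve on this.
- **Improved iteration complexity.** At a uniform update probability $p$, we replace the factor $p^{-2}$ of Cho et al. by $1$ in the optimization term and by $p^{-1}$ in the noise term.
- **Optimal freeze ratios.** One convex program gives the optimal ratios up to a rounding error. For balanced GPipe, we find the exact threshold at which freezing becomes useful.

## 2 Preliminary and Related Work

### 2.1 Pipeline Parallelism

**Schedules.** A synchronous schedule such as GPipe (Huang et al., 2019) processes $M$ microbatches on $S$ stages. A backward action computes activation gradients and parameter gradients (Qi et al., 2023), and freezing removes only the second part. Staleness in asynchronous schedules is a separate issue, studied by Ilin and Richtárik (2026).

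**Pipeline DAG.** We use the graph model of Cho et al. Nodes are actions, edges are dependencies, and the step time is the longest source-to-destination path. The parameters form $B$ blocks, such as layers or tensors, each within one stage. If block $j$ is computed to extent $p_{m,j}\in[0,1]$ on microbatch $m$, action $i$ takes time

$$w_i^{\min}+\sum_{(m,j)\in i}\omega_{m,j}\,p_{m,j},\qquad w_i^{\min}>0,\quad \omega_{m,j}\ge0 .$$

The sum runs over the parameter gradients belonging to that action. The source and destination take no time. We write $P(p)$ for the longest path.

### 2.2 Parameter Freezing and Sample Allocation

**Freezing rules.** AutoFreeze (Liu et al., 2021) selects layers from observed gradients. Szlendak et al. (2023) and Gruntkowska et al. (2025) choose layer-sampling probabilities by optimizing the cost bounds of particular methods.

**Sample allocation.** Minimizing cost times variance is classical in stratified sampling, going back to Neyman (1934). Mohri et al. (2026) apply it to training examples with unequal costs. Our upper bound uses the same principle. Related lower bounds, none with sharp constants, are known for adaptive coordinate sampling in convex problems (Acharya et al., 2021) and for nonconvex decentralized training with unequal variances (Chen et al., 2026).

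### 2.3 Baseline Guarantees

**TimelyFreeze.** Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\sigma^2$ the microbatch variance. Suppose all update probabilities are at least $p_{\min}$. For $\eta\le p_{\min}/(L(1+1/M))$, Theorem D.13 of Cho et al. gives

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2\Delta}{\bar p_{\rm eff}\,\eta T}+\frac{L\eta\sigma^2}{\bar p_{\rm eff}M}.\tag{1}$$

Here $\bar p_{\rm eff}$ averages the update probabilities, weighted by the squared partial derivatives along the trajectory. Their Theorem D.15 derives the ratio $\kappa/\bar p_{\rm eff}$ from (1) when $\sigma=0$.

**No freezing.** For $\varepsilon\le\sigma^2$, SGD uses $O(L\Delta\sigma^2/\varepsilon^2)$ samples (Ghadimi and Lan, 2013). We use the following converse of Arjevani et al. (2023, Theorem 3).

> There are numerical constants $c_0,c_1>0$ such that, for $\varepsilon\le c_1L\Delta$ and in sufficiently high dimension, every randomized algorithm needs $c_0L\Delta\sigma^2/\varepsilon^2$ queries to guarantee $\mathbb E\|\nabla F\|\le\sqrt\varepsilon$ for all functions with $L$-Lipschitz gradient and gap at most $\Delta$, and all unbiased oracles with variance at most $\sigma^2$.

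These results leave a constant-factor gap. The sharper bound of Drori and Shamir (2020), which is specific to SGD, still leaves a factor of 8 in the iteration count.

## 3 Proposed Framework: CycleFreeze

**Assumption 1 (Smoothness).** The gradient of $F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Noise).** Each microbatch gradient $g=(g^1,\dots,g^B)$ at $\theta$ is a fresh draw from a distribution that depends only on $\theta$ and has mean $\nabla F(\theta)$. A nonempty compact convex set $\Sigma\subset\mathbb R_+^B$ is known. For each $\theta$, some $v\in\Sigma$ satisfies $\mathbb E\|g^j-\nabla_jF(\theta)\|^2\le v_j$ for all $j$.

We put $\sigma^2=\max_{v\in\Sigma}\sum_jv_j$. The *total-variance* assumption of Cho et al. is $\Sigma=\{v\ge0:\sum_jv_j\le\sigma^2\}$. A *known profile* is $\Sigma=\{v\}$.

**Masks.** An update mask $U\in\{0,1\}^{M\times B}$ computes block $j$ on microbatch $m$ when $U_{m,j}=1$. It gives $n_j(U)=\sum_mU_{m,j}$ samples of that block and takes time $\tau(U)>0$. In a pipeline $\tau=P$, but our main theorem allows any positive cost. Let $\mathcal U$ be a set of permitted masks in which every block is computed by some mask. No freezing is the case $\mathcal U=\{\mathbf 1\}$.

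**Algorithms.** At each step, an algorithm chooses a point and a mask using its past observations and internal randomness. It then observes the computed gradient blocks. It must return a point $\hat\theta$ within a fixed deadline.

We define $\mathrm{TTA}^*_\varepsilon(\mathcal U)$ as the infimum of the deadlines for which, for all block dimensions, some algorithm achieves $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon$ on every instance. Lower bounds on this quantity also apply to the criterion in (1), since an algorithm may return a random iterate.

### 3.1 Phase I: Freeze Ratio Formulation

CycleFreeze minimizes the product of step time and gradient variance:

$$\Gamma(\mathcal U)=\inf_\pi\ \mathbb E_\pi[\tau(U)]\cdot\max_{v\in\Sigma}\sum_{j=1}^B\frac{v_j}{\mathbb E_\pi[n_j(U)]}.\tag{2}$$

The infimum is over distributions $\pi$ on $\mathcal U$ with positive denominators. When all masks are permitted and $\tau=P$, the following program avoids enumerating them. It applies the substitution of Charnes and Cooper (1962) to the precedence constraints of Cho et al.

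**Decision Variables.** These are a step rate $z>0$, sampling rates $u_{m,j}$ with $\sum_mu_{m,j}>0$, and scaled start times $Q_i$. The update probabilities are $p=u/z$.

**Objective Function.** Minimize $\max_{v\in\Sigma}\sum_j v_j/\sum_mu_{m,j}$.

**Constraints.**

$$
\begin{aligned}
&[1]\quad Q_{i'}\ge Q_i+zw_i^{\min}+\textstyle\sum_{(m,j)\in i}\omega_{m,j}u_{m,j}&&\text{for every edge }i\to i',\\
&[2]\quad 0\le u_{m,j}\le z&&\text{for all }m,j,\\
&[3]\quad Q_{\rm src}=0,\quad Q_{\rm dst}\le1 .
\end{aligned}
$$

This program is convex. Under total variance, it reduces to the linear program of maximizing $\min_j\sum_mu_{m,j}$.

**Proposition 1 (Rounding).** Let $\Gamma_{\rm rel}$ be the value of this program, and let $\chi=\max_i\max_{(m,j)\in i}\omega_{m,j}/w_i^{\min}$. Then $\Gamma_{\rm rel}\le\Gamma\le(1+\chi)\Gamma_{\rm rel}$.

### 3.2 Phase II: Freezing

A *cycle* $C$ is a finite list of masks from $\mathcal U$ that computes every block at least once. Let $\tau_C$ be its total time and $n_{C,j}$ its number of samples of block $j$.

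CycleFreeze executes the whole cycle at one point and averages the samples of each block separately. The result is an unbiased gradient with variance at most

$$V_C=\max_{v\in\Sigma}\sum_j v_j/n_{C,j},$$

and it can be passed to any optimizer. Approximating $\pi$ in (2) by rational weights shows that $\inf_C\tau_CV_C=\Gamma(\mathcal U)$.

### 3.3 Time-to-Accuracy Analysis

**Theorem 2 (Exact Time-to-Accuracy).** There is a universal constant $c_\star\in(0,2]$ with the following properties under Assumptions 1 and 2. In (ii) and (iii), assume $\sigma>0$.

**(i) Iteration complexity.** For every cycle and every $\varepsilon>0$, CycleFreeze with SGD stepsize $\varepsilon/(L(\varepsilon+V_C))$ satisfies $\frac1T\sum_{t\le T}\mathbb E\|\nabla F(\theta_t)\|^2\le\varepsilon$ after

$$T=\left\lceil\frac{2L\Delta}{\varepsilon}+\frac{2L\Delta V_C}{\varepsilon^2}\right\rceil\ \text{cycles}.$$

**(ii) Lower bound.** For every $\varepsilon>0$,

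$$\mathrm{TTA}^*_\varepsilon(\mathcal U)\ge\Gamma(\mathcal U)\left(\frac{c_\star L\Delta}{\varepsilon^2}-\frac2\varepsilon\right).$$

**(iii) Exact limit.** We have

$$\lim_{\varepsilon\to0}\varepsilon^2\,\mathrm{TTA}^*_\varepsilon(\mathcal U)=c_\star L\Delta\,\Gamma(\mathcal U).$$

CycleFreeze approaches this limit when combined with a minimax optimizer for the problem without masks.

**Corollary 3 (Optimal Speedup).** Let $\sigma>0$. For a mask distribution $\pi$, define

$$\kappa(\pi)=\frac{\mathbb E_\pi\tau(U)}{\tau(\mathbf 1)},\qquad \bar p_j=\frac{\mathbb E_\pi n_j(U)}M,\qquad\frac1{p_{\rm H}(\pi)}=\max_{v\in\Sigma}\sum_j\frac{v_j}{\sigma^2\bar p_j}.$$

Then

$$\lim_{\varepsilon\to0}\frac{\mathrm{TTA}^*_\varepsilon(\mathcal U)}{\mathrm{TTA}^*_\varepsilon(\{\mathbf 1\})}=\inf_\pi\frac{\kappa(\pi)}{p_{\rm H}(\pi)}.$$

Under total variance, $p_{\rm H}=\min_j\bar p_j$.

**Proof Idea.** The main work is (ii). We show that there is a distribution of ordinary problems on which no algorithm can find a small gradient, and none can decrease the objective faster than a rate set by $c_\star$. Otherwise, restarting would beat the definition of $c_\star$.

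We fill each block with many independent copies of this distribution. A dual solution of (2) scales the copies so that no mask gives too much progress per unit time. Finally, we truncate their sum from below. All blocks then draw on one shared gap $\Delta$, so an algorithm cannot gain by finishing some blocks first. Appendix A contains the proofs.

## 4 Results and Discussion

### 4.1 Comparison with TimelyFreeze

**Iteration Complexity.** Let every update probability be $p$, with $pM$ a positive integer. The best stepsize in (1) certifies accuracy $\varepsilon$ after

$$\Theta\!\left(\frac{L\Delta}{p^2\varepsilon}+\frac{L\Delta\sigma^2}{p^2M\varepsilon^2}\right)$$

steps. With a single mask that computes each block $pM$ times, Theorem 2(i) needs only

$$\left\lceil\frac{2L\Delta}{\varepsilon}+\frac{2L\Delta\sigma^2}{pM\varepsilon^2}\right\rceil .$$

When $\sigma=0$, this mask reproduces the iterates of gradient descent. The time ratio is then $\kappa$, rather than $\kappa/\bar p_{\rm eff}$. Appendix A.3 also strengthens (1) for the original update rule.

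**Time-to-Accuracy Trade-off.** With noise, freezing improves the leading minimax time exactly when $\kappa<p_{\rm H}$ for some $\pi$. The relevant mean is harmonic and weighted by noise, whereas $\bar p_{\rm eff}$ is arithmetic and weighted by gradient energy.

### 4.2 When Freezing Helps under GPipe

Consider GPipe with $M,S\ge2$. Each forward action takes time $t_f$. Each backward action takes $t_b$ for activation gradients and up to $t_w$ for parameter gradients. Each stage consists of equal-cost blocks, whose number is a multiple of $M$.

**Corollary 4 (Freezing Threshold).** Under total variance with $\sigma>0$, and with all masks permitted, the limit in Corollary 3 is less than $1$ if and only if

$$(M-1)\,t_w>(M+S-1)(t_f+t_b).$$

Otherwise it equals $1$.

For $M=8$ and $S=4$, parameter gradients must exceed $11/18$ of the computation. Thus, when $t_f=t_b=t_w$, no block-freezing rule improves the leading worst-case time under a total-variance bound alone.

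A known profile changes this conclusion. Keep $t_f=t_b=t_w$. Suppose some blocks account for three quarters of each stage's $t_w$ but only 1% of the variance. Computing a quarter of them in each action gives $\kappa=13/16$ and $1/p_{\rm H}=1.03$. The optimal ratio is then below $0.84$.

### 4.3 Scope

We do not determine $c_\star$, and neither corollary needs its value. The lower bound allows any fixed partition into blocks, but uses blocks of large dimension. It does not cover masks that select arbitrary scalar coordinates within a block, or algorithms that observe loss values.

Cho et al. assume only the upper quadratic bound implied by Assumption 1. Parts (i) and (ii) remain valid for that larger class, while (iii) is proved for Lipschitz gradients. Our results are worst-case statements and do not conflict with their fine-tuning experiments.

## 5 Conclusion

The best asymptotic speedup from block-wise freezing is the solution of a time–variance allocation problem, and fixed cycles approach it. The argument also shows that the sample complexity of smooth nonconvex stochastic optimization has a limiting leading constant. The value of that constant and the extension to scalar masks remain open.

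## References

- Acharya, J., Canonne, C., Mayekar, P., and Tyagi, H. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979, 2021.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.
- Charnes, A. and Cooper, W. Programming with linear fractional functionals. *Naval Res. Logist. Q.*, 1962.
- Chen, H., Wei, K., and Luo, L. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789, 2026.
- Cho, S., Han, J., Kim, H., Jung, E., and Lee, J.-G. TimelyFreeze: Adaptive parameter freezing mechanism for pipeline parallelism. arXiv:2602.05754, 2026.
- Drori, Y. and Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
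- Gruntkowska, K., Maziane, Y., Qu, Z., and Richtárik, P. Drop-Muon: Update less, converge faster. arXiv:2510.02239, 2025.
- Huang, Y., et al. GPipe: Efficient training of giant neural networks using pipeline parallelism. *NeurIPS*, 2019.
- Ilin, I. and Richtárik, P. Demystifying pipeline parallelism: First theory for PipeDream. arXiv:2606.03498, 2026.
- Liu, Y., Agarwal, S., and Venkataraman, S. AutoFreeze: Automatically freezing model blocks to accelerate fine-tuning. arXiv:2102.01386, 2021.
- Mohri, C., Globerson, A., Kaplan, H., Koren, T., and Mansour, Y. Cost-aware learning. arXiv:2604.28020, 2026.
- Neyman, J. On the two different aspects of the representative method. *J. R. Stat. Soc.*, 1934.
- Nisan, N., Rudich, S., and Saks, M. Products and help bits in decision trees. *FOCS*, 1994.
- Qi, P., Wan, X., Huang, G., and Lin, M. Zero bubble pipeline parallelism. arXiv:2401.10241, 2023.
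- Shaltiel, R. Towards proving strong direct product theorems. *Comput. Complexity*, 2003.
- Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.
- Szlendak, R., Gasanov, E., and Richtárik, P. Understanding progressive training through the framework of randomized coordinate descent. arXiv:2306.03626, 2023.
- Taylor, A., Hendrickx, J., and Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.
- Yao, A. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.

## Appendix A. Time-to-Accuracy Analysis

### A.1 Auxiliary Definitions

**Definition A.1 (The Constant $c_\star$).** An *ordinary $(D,V)$-instance* consists of a function $f\ge0$ on $\mathbb R^d$ with 1-Lipschitz gradient and $f(0)\le D$, and an unbiased gradient oracle with variance at most $V$. Let $N(D,V)$ be the least query budget that suffices, in every dimension, to guarantee $\mathbb E\|\nabla f(\hat x)\|^2\le1$ on all such instances. Set

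$$c_\star=\limsup_{\min(D,V)\to\infty}\frac{N(D,V)}{DV}.$$

The result of Arjevani et al. and Jensen's inequality give $c_\star>0$. Theorem 2(i), whose proof uses only Lemma A.3, gives $N(D,V)\le\lceil2D(1+V)\rceil$. Hence $c_\star\le2$.

For a function with 1-Lipschitz gradient, write

$$f^\downarrow(x)=f(x)-\tfrac12\|\nabla f(x)\|^2 .$$

A gradient step shows that $f^\downarrow\ge\inf f$. In particular, $f\ge0$ implies $\|\nabla f(0)\|^2\le2f(0)$.

**Definition A.2 (Discrete Instances and Trees).** Let $\Lambda=(2/\sqrt d)\mathbb Z^d$. The space $\mathcal X(d,K,W)$ consists of pairs $I=(f,\nu)$ such that:

- $f\ge0$ has a 1-Lipschitz gradient and $f(0)\le K$;
- for each $x\in\mathbb Q^d$, $\nu_x$ is a distribution on $\Lambda$ with mean $\nabla f(x)$ and variance at most $W$.

A *tree of depth $n$* is a deterministic procedure that makes $n$ adaptive queries in $\mathbb Q^d$ and returns a point in $\mathbb Q^d$. A query at $x$ receives a fresh draw from $\nu_x$.

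We give $\mathcal X$ the metrizable topology of pointwise convergence of $f(x)$, $\nabla f(x)$ and $\nu_x(y)$, for $x\in\mathbb Q^d$ and $y\in\Lambda$.

### A.2 Lemmas

**Lemma A.3 (Masked Descent).** Fix $\theta$ and a mask with counts $n_j$, and let $v_j$ bound the block variances at $\theta$. The update $\theta^{+,j}=\theta^j-\eta_j\sum_mU_{m,j}g_m^j$ satisfies

$$\mathbb EF(\theta^+)\le F(\theta)-\sum_j\eta_jn_j\Big(1-\frac{L\eta_jn_j}2\Big)\|\nabla_jF(\theta)\|^2+\frac L2\sum_j\eta_j^2n_jv_j .$$

The same holds for a cycle.

*Proof.* The sum for block $j$ has mean $n_j\nabla_jF(\theta)$ and variance at most $n_jv_j$. Substitute these into the quadratic upper bound on $F$. ∎

**Lemma A.4 (Dual Weights).** Let $\sigma>0$ and $\Gamma=\Gamma(\mathcal U)$. There are $v\in\Sigma$, with support $J$, and positive weights $(\alpha_j)_{j\in J}$ summing to 1, such that

$$\sum_{j\in J}\frac{\alpha_j^2\,n_j(U)}{v_j}\le\frac{\tau(U)}\Gamma\qquad\text{for all }U\in\mathcal U .$$

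*Proof.* Note that $0<\Gamma<\infty$. The vectors $\mathbb E_\pi n/\mathbb E_\pi\tau$ form the polytope $\mathcal R=\operatorname{conv}\{n(U)/\tau(U):U\in\mathcal U\}$, in which strictly positive vectors are dense.

On these positive vectors, $\sum_jv_j/\rho_j$ is continuous, convex in $\rho$, and linear in $v$. Since $\Sigma$ is compact and convex, the minimax theorem (Sion, 1958) gives $v\in\Sigma$ with

$$\Gamma=\min_{\rho\in\mathcal R}\sum_{j\in J}v_j/\rho_j .$$

A minimizer $\rho^*$ is positive on $J$. First-order optimality gives $\sum_{j\in J}v_j\rho_j/(\rho_j^*)^2\le\Gamma$ for every $\rho\in\mathcal R$. Take $\alpha_j=v_j/(\Gamma\rho_j^*)$ and $\rho=n(U)/\tau(U)$. ∎

Drori and Shamir (2020) also bound a hard function from below while preserving its first-order data. The next lemma is a version of that device, proved by conjugation as in Taylor et al. (2017).

**Lemma A.5 (Lossless Truncation).** Let $\Phi$ have a 1-Lipschitz gradient, and let $\ell\in\mathbb R$. There is a function $F\ge\ell$ with 1-Lipschitz gradient such that $F=\Phi$ and $\nabla F=\nabla\Phi$ wherever $\Phi^\downarrow\ge\ell$.

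*Proof.* The functions $G_1=\frac12\|\cdot\|^2-\Phi$ and $G_2=\frac12\|\cdot\|^2-\ell$ are convex with 2-Lipschitz gradients. Their conjugates are $\frac12$-strongly convex, and $G_2^*$ is finite. So $\max(G_1^*,G_2^*)$ is proper, closed and $\frac12$-strongly convex. Its conjugate $G$ is convex, has a 2-Lipschitz gradient, and satisfies $G\le\min(G_1,G_2)$.

Put $F=\frac12\|\cdot\|^2-G\ge\ell$. Cocoercivity of $\nabla G$ makes $\nabla F$ 1-Lipschitz.

Suppose $\Phi^\downarrow(x)\ge\ell$, and let $y=\nabla G_1(x)$. Then $G_1^*(y)-G_2^*(y)=\Phi^\downarrow(x)-\ell\ge0$, so

$$G(x)\ge\langle x,y\rangle-G_1^*(y)=G_1(x).$$

The nonnegative differentiable function $G_1-G$ therefore vanishes at $x$, and so does its gradient. ∎

**Lemma A.6 (Compactness).** The space $\mathcal X(d,K,W)$ is compact. If a bounded payoff is continuous in $I$ for each output point, its expectation under any tree is continuous in $I$.

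*Proof.* Take a sequence in $\mathcal X$. Since $0\le f(0)\le K$ and $\|\nabla f(0)\|^2\le2K$, the Arzelà–Ascoli theorem gives a subsequence on which $f$ and $\nabla f$ converge locally uniformly.

For each $x$, the distributions $\nu_x$ have bounded second moments, so they are tight and uniformly integrable. A diagonal subsequence converges for all $x\in\mathbb Q^d$. The limits have the correct means, and Fatou's lemma preserves the variance bound.

Under a tree, each of the countably many answer sequences has a probability that is continuous in $I$. By Scheffé's lemma, their law is continuous in total variation. Bounded convergence gives the second claim. ∎

The next lemma is the main step. Its separation argument follows the minimax principle of Yao (1977).

**Lemma A.7 (A Prior That Limits Progress).** Let $0<c<c_\star$, $\delta\in(0,1)$, $H\ge1$ and $W_0>0$. There are $d$, an integer $W\ge W_0$, numbers $K,K'\ge1$, and a probability measure $\mu$ on $\mathcal X(d,K,W)$ with the following property. Define

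$$\operatorname{prog}(f,x)=f(0)-\min\{f^\downarrow(x),K\},\qquad\operatorname{err}(f,x)=\min\{\|\nabla f(x)\|^2,K'\}.$$

Under $\mu$, the output $x$ of every tree of depth $n\le HW$ satisfies

$$\mathbb E\operatorname{prog}(f,x)\le\frac{n/W+2}c,\qquad\mathbb E\operatorname{err}(f,x)\ge1-\delta.\tag{3}$$

*Proof.* Fix $c'\in(c,c_\star)$. Choose $D,V\ge1$ with $N(D,V)>c'DV$, and put $W=\lceil V\rceil+1$. By Definition A.1, we may take both so large that $W\ge W_0$ and

$$W(cD+HD^{2/3}+2H+2)\le c'DV,\qquad2D\exp\Big(-\frac{2D^{4/3}}{2D+1}\Big)\le\frac\delta4.\tag{4}$$

Fix a dimension $d$ in which $c'DV$ queries do not suffice. Set

$$R^2=\frac{32DV}\delta,\qquad K'=4R^2,\qquad K=D+\frac{H+1}c+\frac{2D(2D+1)K'}\delta .$$

Suppose no $\mu$ satisfies (3). We will solve every ordinary $(D,V)$-instance in dimension $d$ with at most $c'DV$ queries.

**Step 1: Separation.** Each tree of depth $n\le HW$ defines two continuous functions on $\mathcal X$:

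$$\phi(I)=\mathbb E_I\operatorname{prog}-\frac{n/W+2}c,\qquad\psi(I)=1-\delta-\mathbb E_I\operatorname{err}.$$

Suppose the convex hull of all these functions missed the open cone of strictly positive functions in $C(\mathcal X)$. The Hahn–Banach and Riesz theorems would then give a probability measure under which all have nonpositive mean. That measure would satisfy (3).

Hence there are finite mixtures of trees $\mathsf A_1,\mathsf A_2$ and $\beta\in[0,1]$ such that

$$(1-\beta)\phi+\beta\psi>0\quad\text{on }\mathcal X.\tag{5}$$

From now on, $\phi$ belongs to $\mathsf A_1$ and $\psi$ to $\mathsf A_2$. Let $\bar n$ be the mean depth of $\mathsf A_1$.

**Step 2: Restarting.** Take an ordinary $(D,V)$-instance. Unbiased coordinate-wise rounding of its answers to $\Lambda$ adds variance at most 1. We can run a tree centered at any point $z$ by shifting its queries and output by $z$ and rounding the answers. If $f(z)\le K$, the tree then sees an instance $I_z\in\mathcal X$.

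We construct a point $x$ with

$$\mathbb E\operatorname{err}(f,x)\le1-\delta/2.\tag{6}$$

If $(1-\beta)D\le\beta\delta/2$, then $\beta>0$. Since $\phi(I_0)\le D$, (5) gives $\psi(I_0)>-\delta/2$. Running $\mathsf A_2$ at the origin proves (6).

Otherwise $\beta<1$, and $\phi+\gamma\psi>0$ with $\gamma=\beta/(1-\beta)<2D/\delta$. Put

$$h=\frac{\bar n/W+1}c\in\Big[\frac12,\frac{H+1}c\Big],\qquad k=\lceil D/h\rceil\le2D+1 .$$

Start at $z_0=0$. For $i=0,\dots,k-1$, run $\mathsf A_1$ centered at $z_i$ to obtain $x_i$. Then subtract from $x_i$ the average of $W$ fresh gradients at $x_i$, and call the result $z_{i+1}$. Smoothness gives

$$\mathbb E[f(z_{i+1})\mid\text{history up to }x_i]\le f^\downarrow(x_i)+\tfrac12 .$$

Let $E_i$ be the event that $f(z_0),\dots,f(z_i)\le K$. Let $Y_i=f(z_i)$ on $E_i$, and $Y_i=K$ otherwise. On $E_i$ we have $Y_{i+1}=\min\{f(z_{i+1}),K\}$. Jensen's inequality and $1/c\ge\frac12$ give

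$$\mathbb E[Y_i-Y_{i+1}]\ge\mathbb E\big[1_{E_i}(\phi(I_{z_i})+h)\big].$$

Write $q=\Pr(E_k^c)$ and $Z_\phi=\sum_{i<k}\mathbb E[1_{E_i}\phi(I_{z_i})]$, and define $Z_\psi$ in the same way. Summing over $i$ gives $D-Kq\ge Z_\phi+kh(1-q)$. Since $D\le kh\le D+h$,

$$Z_\phi\le-(K-kh)q\le-\frac{2D}\delta\,kK'q .$$

Also $Z_\phi+\gamma Z_\psi>0$, because $E_0$ always holds. Thus $\gamma>0$ and $Z_\psi>kK'q$.

Choose $i$ uniformly from $\{0,\dots,k-1\}$, and run $\mathsf A_2$ centered at $z_i$. Its output $x$ satisfies

$$\mathbb E\operatorname{err}(f,x)\le1-\delta-Z_\psi/k+K'q\le1-\delta,$$

which proves (6). The algorithm never needs to observe the events $E_i$.

**Step 3: Removing the cap.** Query one more gradient $g$ at $x$. Return $x$ if $\|g\|\le R$, and return the origin otherwise. Recall that $\|\nabla f(0)\|^2\le2D\le R^2/4$. With $a=\|\nabla f(x)\|$, Chebyshev's inequality bounds the conditional expected squared gradient norm of the result by

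$$\begin{cases}a^2+8DV/R^2,&a\le R/2,\\ a^2,&R/2<a\le2R,\\ 4V+2D\le K',&a>2R.\end{cases}$$

Each bound is at most $\operatorname{err}(f,x)+\delta/4$. By (6), the expected squared gradient norm is at most $1-\delta/4$.

**Step 4: Enforcing the budget.** In the restarting case, draw the $k$ trees of $\mathsf A_1$ in advance. If their total depth exceeds $k\bar n+HWD^{2/3}$, return the origin at once. By Hoeffding's inequality and (4), this adds at most $\delta/4$ to the error.

Since $k(\bar n+W)=cWkh\le W(cD+H+1)$, the number of queries in either case is at most

$$W(cD+H+1)+HWD^{2/3}+HW+1\le c'DV .$$

The error is at most 1, which contradicts the choice of $d$. ∎

The last lemma adapts the product theorem for fair decision trees (Shaltiel, 2003; see also Nisan et al., 1994) to nonnegative payoffs.

**Lemma A.8 (Independent Copies).** Let $I_1,\dots,I_r\in\mathcal X$ be independent, with laws $\mu_i$. Suppose a procedure makes at most $n_i$ queries to $I_i$, in any adaptive order, and returns rational points $x_1,\dots,x_r$. For bounded measurable payoffs $\varphi_i\ge0$,

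$$\mathbb E\prod_i\varphi_i(I_i,x_i)\le\prod_i\operatorname{val}_{n_i}(\mu_i,\varphi_i),$$

where $\operatorname{val}_n$ is the supremum of the expected payoff over trees of depth $n$.

*Proof.* Condition on the procedure's random seed, and induct on $\sum_in_i$. If no query is made, the claim follows from independence.

Otherwise, let the first query go to $I_i$. Given its answer $y$, the instances remain independent, and only $\mu_i$ changes, to a posterior $\mu_i^y$. Apply the induction hypothesis and use

$$\sum_y\Pr(y)\operatorname{val}_{n_i-1}(\mu_i^y,\varphi_i)\le\operatorname{val}_{n_i}(\mu_i,\varphi_i).$$

This inequality follows by attaching a nearly optimal tree to each answer. ∎

### A.3 Iteration Complexity under CycleFreeze

*Proof of Theorem 2(i).* Apply Lemma A.3 to a cycle with $\eta_j=\eta/n_{C,j}$, and sum over $t$:

$$\Big(\eta-\frac{L\eta^2}2\Big)\frac1T\sum_t\mathbb E\|\nabla F(\theta_t)\|^2\le\frac\Delta T+\frac{L\eta^2V_C}2 .$$

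The average is at most $\varepsilon$ once $\Delta/T\le\eta\varepsilon-L\eta^2(\varepsilon+V_C)/2$. At the stated stepsize, the right side equals $\varepsilon^2/(2L(\varepsilon+V_C))$. ∎

**Remark on the Original Update.** Cho et al. use $\eta_j=\eta/M$, with masks conditionally independent of the gradients. Apply Lemma A.3 with scalar blocks, conditioned on the mask. For $\eta\le1/L$, each factor $1-L\eta_jn_j/2$ is at least $\frac12$. Averaging over masks and summing shows that (1) holds for every $\eta\le1/L$, with its noise term multiplied by the largest update probability.

### A.4 Lower Bound for Adaptive Freezing

*Proof of Theorem 2(ii).* Replacing $F$ by $LF(\cdot/L)$, we may assume $L=1$. If the claimed bound is not positive, there is nothing to prove. Otherwise, fix a deadline $0<\mathcal T<\Gamma(c_\star\Delta/\varepsilon^2-2/\varepsilon)$.

By continuity, we can choose $c\in(0,c_\star)$ and $\delta\in(0,\frac14)$ so that $\varepsilon'=\varepsilon/(1-4\delta)$ satisfies

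$$\frac{\varepsilon'^2\mathcal T}{c\Gamma}+\varepsilon'\Big(\frac2c+3\delta\Big)\le\Delta.\tag{7}$$

**Parameters.** Take $v,J,\alpha$ from Lemma A.4, and set $a_j=\varepsilon'\alpha_j$. The objective will not depend on blocks outside $J$, and their gradient samples will be zero.

Within the deadline, at most $\bar N=M\lceil\mathcal T/\min_U\tau(U)\rceil$ microbatches are processed. Apply Lemma A.7 with

$$H=\bar N\big(1+\max_{j\in J}a_j/v_j\big),\qquad W_0=\bar N/(c\delta).$$

Put $k_j=\lfloor a_jW/v_j\rfloor+1$. Then $k_j\bar N\le HW$ and $a_jW/k_j<v_j$. Choose $\zeta\in(0,\delta]$ so small that

$$a_jW/k_j+a_j\zeta\le v_j\quad(j\in J),\qquad\bar N\zeta\le\delta/(2K').\tag{8}$$

Choose a measurable rounding $x\mapsto[x]\in\mathbb Q^d$ that changes each of $\nabla f$, $f^\downarrow$ and $\|\nabla f\|^2$ by at most $\zeta$, for every function $f$ in $\mathcal X$. Such a rounding exists because these families are uniformly equicontinuous on bounded sets.

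**The instance.** For each $j\in J$, draw $r$ independent instances $(f_{ji},\nu_{ji})$ from $\mu$, independently across blocks. We choose $r$ below. Give block $j$ dimension $rd$, and write

$$\theta^j=\lambda_j(x_{j1},\dots,x_{jr}),\qquad\lambda_j=\sqrt{a_j/r}.$$

Define $\Phi(\theta)=\sum_{j,i}\lambda_j^2f_{ji}(x_{ji})$. Its gradient is 1-Lipschitz, and

$$\|\nabla\Phi(\theta)\|^2=\sum_j\frac{a_j}r\sum_i\|\nabla f_{ji}(x_{ji})\|^2,\qquad\Phi^\downarrow(\theta)=\sum_j\frac{a_j}r\sum_if_{ji}^\downarrow(x_{ji}).\tag{9}$$

Apply Lemma A.5 with $\ell=\Phi(0)-\Delta$ to obtain $F$, and let $\mathcal G=\{\Phi^\downarrow\ge\ell\}$. If $0\in\mathcal G$, then $F$ satisfies Assumption 1.

**The oracle.** A *simulated sample* of block $j$ queries each of its copies $k_j$ times at $[x_{ji}]$, averages the answers for each copy, and multiplies by $\lambda_j$. Its variance is at most $a_jW/k_j$. Its mean is $\nabla_j\Phi(\theta)-e^j(\theta)$, where $\|e^j(\theta)\|^2\le a_j\zeta^2$.

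On $\mathcal G$, the actual oracle draws simulated samples of all blocks. Independently, with probability $\zeta$, it adds the correction $e(\theta)/\zeta$. Outside $\mathcal G$, it returns $\nabla F(\theta)$. This oracle is unbiased for $F$. By (8), its block variances are at most $v_j$, so Assumption 2 holds.

**Progress before the deadline.** Fix any algorithm with deadline $\mathcal T$. First run it on simulated samples alone, querying only the blocks that its masks compute. Call the origin, its query points and its output the *visited points*. There are at most $\bar N+2$ of them.

Fix a position $t$ in this list, a block $j$, and an integer $n\le HW$. Stop the run when the $t$-th visited point is chosen, and return its rounded coordinates. If that point does not exist, or if reaching it needs more than $n$ queries to a copy in block $j$, stop before exceeding the budget and return zero.

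Apply Lemma A.8 with payoff $\exp(\delta\operatorname{prog}/K^2)$ on the copies in block $j$, and payoff 1 on all other copies. Since $\operatorname{prog}\in[-K,K]$, Hoeffding's lemma, (3) and Markov's inequality give

$$\Pr\left(\frac1r\sum_i\operatorname{prog}(f_{ji},[x_{ji}])>\frac{n/W+2}c+\delta\right)\le e^{-r\delta^2/(2K^2)}.$$

The number of triples $(t,j,n)$ does not depend on $r$ or on the algorithm. Choose $r$ so that these probabilities sum to at most $\delta/(2K')$.

Suppose none of these events occurs. Consider a visited point $\theta$, chosen after $N_j$ samples of each block $j$. Each copy in block $j$ has then received $k_jN_j$ queries. Summing Lemma A.4 over the steps taken gives $\sum_j\alpha_j^2N_j/v_j\le\mathcal T/\Gamma$. By (9) and (7),

$$
\begin{aligned}
\Phi(0)-\Phi^\downarrow(\theta)&\le\sum_ja_j\Big(\frac{k_jN_j/W+2}c+\delta+\zeta\Big)\\
&\le\frac1c\sum_j\frac{a_j^2N_j}{v_j}+\varepsilon'\Big(\frac{\bar N}{cW}+\frac2c+2\delta\Big)\le\Delta .
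\end{aligned}
$$

Thus every visited point lies in $\mathcal G$.

**Error of the output.** Attach an independent correction coin to each microbatch. Let $E$ be the event that all visited points of the simulated run lie in $\mathcal G$ and no coin triggers a correction. By the preceding step and (8), $\Pr(E^c)\le\delta/K'$. Couple the actual and simulated runs so that they coincide on $E$.

Apply Lemma A.8 with payoff $K'-\operatorname{err}$ on one copy and payoff 1 on the others. By (3), the simulated output $\hat\theta$ satisfies $\mathbb E\operatorname{err}(f_{ji},[\hat x_{ji}])\ge1-\delta$ for every copy. Hence (9) gives

$$\mathbb E\big[1_E\|\nabla\Phi(\hat\theta)\|^2\big]\ge\varepsilon'\big(1-\delta-\zeta-K'\Pr(E^c)\big)\ge\varepsilon'(1-3\delta)>\varepsilon .$$

Some realization of the copies makes the conditional expectation exceed $\varepsilon$. For that realization, $E$ has positive probability, so $0\in\mathcal G$ and the instance is admissible. On $E$, the actual run also returns $\hat\theta$, and $\nabla F(\hat\theta)=\nabla\Phi(\hat\theta)$. The algorithm therefore fails on this instance. ∎

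### A.5 Time-to-Accuracy Comparison

*Proof of Theorem 2(iii).* Fix a cycle $C$. The function

$$f(x)=\frac L\varepsilon\Big(F\big(\sqrt\varepsilon\,x/L\big)-\inf F\Big),$$

with the cycle's gradient estimate divided by $\sqrt\varepsilon$, is an ordinary $(L\Delta/\varepsilon,V_C/\varepsilon)$-instance. Hence, as $\varepsilon\to0$,

$$\mathrm{TTA}^*_\varepsilon(\mathcal U)\le\tau_C\,N(L\Delta/\varepsilon,V_C/\varepsilon)\le(c_\star+o(1))\,\tau_CV_C\,\frac{L\Delta}{\varepsilon^2}.$$

Take the infimum over $C$ and combine with (ii). ∎

*Proof of Corollary 3.* Apply (iii) to $\mathcal U$ and to $\{\mathbf 1\}$, and use $\Gamma(\{\mathbf 1\})=\tau(\mathbf 1)\sigma^2/M$. ∎

With $B=M=1$ and $\tau=1$, part (ii) reads $N(D,V)\ge V(c_\star D-2)$. So the limit superior in Definition A.1 is a limit.

## Appendix B. Execution Time Analysis

### B.1 Rounding the Freeze Ratios

*Proof of Proposition 1.* With $p=u/z$, constraints [1] and [3] are feasible exactly when $zP(p)\le1$. Therefore

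$$\Gamma_{\rm rel}=\inf_pP(p)\max_{v\in\Sigma}\sum_j\frac{v_j}{\sum_mp_{m,j}} .$$

Since $P$ is convex, $\mathbb E_\pi P(U)\ge P(\mathbb E_\pi U)$. This proves $\Gamma\ge\Gamma_{\rm rel}$.

Conversely, fix $p$ and an action. The fractional masks that give this action the same duration as $p$ form the intersection of a cube with a hyperplane, or the whole cube. Each vertex has at most one fractional coordinate. Draw a random vertex whose mean is the action's part of $p$, and round its fractional coordinate without bias.

The duration grows by at most one block cost, hence by a factor of at most $1+\chi$. Doing this for every action gives $\mathbb EU=p$ and $P(U)\le(1+\chi)P(p)$. ∎

### B.2 Comparison with the No-Freezing Baseline under GPipe

*Proof of Corollary 4.* Let $\tau_0=(M+S-1)(t_f+t_b+t_w)$ and $b=2+(S-2)/M$. The stated condition is equivalent to $Mbt_w>\tau_0$.

Let $y_{m,s}$ be the frozen fraction of stage $s$ on microbatch $m$. The backward phase starts after all forward actions finish. Therefore

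$$\tau(U)=\tau_0-t_w\min_{\text{paths}}\sum_{(m,s)\in\text{path}}y_{m,s},$$

where a path runs from $(1,S)$ to $(M,1)$, increasing $m$ or decreasing $s$ by one at each move.

**Sufficiency.** Freeze all of stage $S$ on microbatch 1 and all of stage 1 on microbatch $M$. Split every other stage into $M$ equal groups, and freeze group $m$ on microbatch $m$. Every block receives $M-1$ samples, and every path has frozen weight at least $b$. If $Mbt_w>\tau_0$, then

$$\Gamma\le\sigma^2\,\frac{\tau_0-bt_w}{M-1}<\frac{\sigma^2\tau_0}M=\Gamma(\{\mathbf 1\}).$$

**Necessity.** For each $m$, take the path that follows stage $S$ to microbatch $m$, crosses all stages there, and finishes along stage 1. With $y_s=\sum_my_{m,s}$, the average frozen weight of these $M$ paths is at most

$$y_1+y_S+\frac1M\sum_{1<s<S}y_s .$$

For any $\pi$, put $n=\min_j\mathbb E_\pi n_j(U)$. Then $\mathbb E_\pi y_s\le M-n$ for every stage. If $Mbt_w\le\tau_0$, it follows that

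$$\mathbb E_\pi\tau(U)\ge\tau_0-bt_w(M-n)\ge\tau_0\,n/M .$$

Hence $\kappa(\pi)\ge p_{\rm H}(\pi)$ for every $\pi$, and no freezing attains equality. ∎
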